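# Learning with Multiclass AUC: Short Proofs and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The M metric extends the area under the ROC curve (AUC) to multiclass problems. Yang, Xu, Bao, Cao and Huang support its optimization with an imbalance-aware generalization bound and a consistency theorem. We give a short proof of the generalization bound, with the same hypotheses, the same Rademacher complexity and a smaller confidence term. The key observation is that the signed sum in this complexity is a difference of two losses computed on disjoint parts of the sample. Symmetrization then reduces to two applications of Jensen's inequality, and its constant 4 is optimal. The consistency theorem cannot be proved as printed: for scores confined to $[0,1]$, it fails for every loss satisfying its hypotheses. We prove it for real-valued scores, where monotonicity of the loss turns out to be unnecessary.

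**Index Terms.** AUC Optimization, Rademacher Complexity, Consistency.

## 1 Introduction

AUC is the probability that a score ranks a random positive example above a random negative one. It does not depend on class frequencies, which makes it a standard criterion for imbalanced data. With more than two classes, the M metric [2] keeps this property by averaging over all pairs of classes.

Yang et al. [1] optimize the M metric by empirical surrogate risk minimization and state two headline guarantees. The generalization bound [1, Thm. 4] underlies all their bounds for linear and deep models, and we take it as the main theorem. The other guarantee is a consistency theorem [1, Thm. 3]. The analysis meets three obstacles: **(a)** the terms of the empirical risk share sample points and are therefore dependent; **(b)** the bound must use the empirical complexity and retain the individual class sizes; **(c)** the surrogate risk cannot be minimized one pair of points at a time.

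In Sec. 4 we resolve **(a)** by letting the Rademacher signs split the sample into two independent parts, and **(b)** by one application of McDiarmid's inequality. In Sec. 5 we address **(c)** by bounding the ranking regret in terms of the surrogate gradient.

Our contributions are as follows.

- **A Short Proof.** We prove [1, Thm. 4] at full strength, with no second sample, exchange of instances, induction or union bound. The complete proof is in Appendices A.1 and A.2.
- **A Counterexample.** We show that the conclusion of [1, Thm. 3] is false for every loss that it covers.
- **A Repair.** For real-valued scores, we prove consistency of every nonnegative differentiable convex loss with $\ell'(0)<0$, uniformly over distributions.

## 2 Related Work

**Generalization Bounds for AUC.** Agarwal et al. [3] obtain binary AUC bounds by conditioning on the labels and using bounded differences, and we keep both steps. The binary form of the complexity studied here is due to Usunier, Amini and Gallinari [4]. Other approaches decompose the risk into sums of independent pairs, through permutations [5] or fractional covers [6], [7]. They lead to different complexities.

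The only earlier proof of the multiclass statement that we know is in [1, App. E]. It draws a second sample, exchanges instances between the samples, and verifies by induction an expansion into four signed sums. Two of these sums mix the samples and have coefficients $(\sigma_a-\sigma_b)/2$, whereas the complexity has $(\sigma_a+\sigma_b)/2$. With two classes, reversing the signs in one class converts one form into the other. With three or more classes no such reversal exists, and [1] asserts the required bound without further argument. Our proof produces no mixed sums.

**Symmetrization by Splitting.** The closest argument to ours is that of Tolstikhin, Zhivotovskiy and Blanchard [8, Thm. 2]. For instance-wise losses in transductive learning, they write averages as expected subsample averages and apply Jensen's inequality. Retaining each pair with probability $1/4$ through a random subset is also the classical device for decoupling [9, Sec. 6.1]. What we add is the observation that the complexity of [1] is exactly a discrepancy between two subsamples, so these ideas apply to it directly.

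**Consistency of Pairwise Losses.** Uematsu and Lee [10] show that minimizers of suitable convex ranking risks follow the likelihood ratio order. Gao and Zhou [11, Thm. 2] state consistency over real-valued scores for convex, differentiable, nonincreasing losses with $\ell'(0)<0$. This is the binary antecedent of [1, Thm. 3]. Comparing first-order conditions at two misordered points comes from this line of work, and our Lemma 2 is a quantitative form of that comparison. Negative results for equicontinuous score classes appear in [12]. Our counterexample restricts only the range of the scores.

## 3 Multiclass AUC Risks: An Overview

### 3.1 Preliminary

**Basic Notations.** There are $N_C\ge2$ classes, each of positive probability, and $K=N_C(N_C-1)$. We write $P_i$ for the law of $x$ given $y=i$, and $\mathbf 1[\cdot]$ for an indicator. All functions, and all suprema over hypothesis classes, are assumed measurable.

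**Settings.** A scoring function $f=(f^{(1)},\dots,f^{(N_C)})$ has surrogate risk
$$
R_\ell(f)=\frac1K\sum_{i}\sum_{j\ne i}\mathbb E_{x\sim P_i,\,x'\sim P_j}\ \ell\big(f^{(i)}(x)-f^{(i)}(x')\big).
$$
The loss $\ell_{01}(t)=\mathbf 1[t<0]+\frac12\mathbf 1[t=0]$ gives the ranking risk $R(f)$, which is one minus the M metric.

Let $\mathcal S=\{(x_a,y_a)\}_{a=1}^N$ be an i.i.d. sample with $n_i$ points in class $i$. Put
$$
w_{ab}=\frac{\mathbf 1[y_a\ne y_b]}{K\,n_{y_a}n_{y_b}},\qquad
L_{ab}(f)=w_{ab}\,\ell\big(f^{(y_a)}(x_a)-f^{(y_a)}(x_b)\big).
$$
The empirical risk and the imbalance factor are
$$
\hat R_{\mathcal S}(f)=\sum_{a,b}L_{ab}(f),\qquad \xi(\boldsymbol Y)=\Big(\sum_i N/n_i\Big)^{1/2}.
$$
If a class is absent, then $\xi(\boldsymbol Y)=\infty$ and the bounds below are read as vacuous. The factor $1/K$ is missing from the display in [1, Prop. 1] but is used in the proofs there. Omitting it would only weaken Theorem 1.

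### 3.2 Motivation

For signs $\sigma_a,\sigma_b\in\{-1,1\}$,
$$
\frac{\sigma_a+\sigma_b}{2}=\mathbf 1[\sigma_a=\sigma_b=1]-\mathbf 1[\sigma_a=\sigma_b=-1].\tag{1}
$$
A pairwise sum with these coefficients is thus the loss within the points signed $+1$, minus the loss within the points signed $-1$. The two groups are independent, so one can serve as a test sample for the other.

For consistency, the following example shows that the range of the scores matters.

**Example 1.** On three points, let $P_1=(0,\frac12,\frac12)$ and $P_2=\dots=P_{N_C}=(\frac9{10},\frac1{10},0)$. For $\ell(t)=e^{-t}$, the component $f^{(1)}=(t_1,t_2,t_3)$ contributes
$$
\tfrac1{20}(e^{-t_2}+e^{-t_3})(9e^{t_1}+e^{t_2})
$$
to $N_CR_\ell(f)$. Minimizing over $[0,1]^3$ forces $t_1=0$ and $t_3=1$. It remains to minimize $9e^{-t_2}+e^{t_2-1}$, which decreases on $[0,1]$. The unique minimizer is therefore $(0,1,1)$. It contributes $1/20$ to $N_CR(f)$, whereas $(0,\frac12,1)$ contributes only $1/40$.

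### 3.3 Objective and the Roadmap

Sec. 4 turns identity (1) into the generalization bound. Sec. 5 extends Example 1 to all the losses of [1, Thm. 3] and gives the corrected theorem. The proofs are in Appendices A and B and use no result of [1].

## 4 Imbalance-Aware Generalization Analysis

### 4.1 The Rademacher Complexity and Its Split Form

**Definition 1 (Empirical Rademacher Complexity [1, Def. 2]).** For a class $\mathcal H$ of scoring functions and independent uniform signs $\sigma_1,\dots,\sigma_N$,
$$
\hat{\mathfrak R}_{\mathcal S}=K\,\mathbb E_\sigma\sup_{f\in\mathcal H}\sum_{a,b}\frac{\sigma_a+\sigma_b}{2}\,L_{ab}(f).
$$

For $I\subseteq\{1,\dots,N\}$, let $U_f(I)=\sum_{a,b\in I}L_{ab}(f)$, and let $I_\pm=\{a:\sigma_a=\pm1\}$. By (1),
$$
\hat{\mathfrak R}_{\mathcal S}/K=\mathbb E_\sigma\sup_{f\in\mathcal H}\big[U_f(I_+)-U_f(I_-)\big].\tag{2}
$$
This form gives the symmetrization inequality. Here $\mathbb E_x$ denotes expectation over the inputs given the labels.

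**Lemma 1 (Symmetrization).** *If $\ell$ is bounded and every class occurs in the sample, then*
$$
\mathbb E_x\sup_{f\in\mathcal H}\big[R_\ell(f)-\hat R_{\mathcal S}(f)\big]\le 4\,\mathbb E_x\hat{\mathfrak R}_{\mathcal S}/K .
$$

See Appendix A.1 for the proof.

### 4.2 The Generalization Bound

**Theorem 1 (Generalization Bound).** *Let $\ell$ take values in $[0,B]$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, every $f\in\mathcal H$ satisfies*
$$
R_\ell(f)\le\hat R_{\mathcal S}(f)+\frac{4\,\hat{\mathfrak R}_{\mathcal S}}{N_C(N_C-1)}+\frac{6B}{N_C}\,\xi(\boldsymbol Y)\sqrt{\frac{\log(1/\delta)}{2N}}.\tag{3}
$$

The proof is in Appendix A.2. Theorem 4 of [1] has unspecified universal constants, and its restatement in [1, App. E.2] is (3) with $10$ in place of $6$ and $\log(2/\delta)$ in place of $\log(1/\delta)$. Theorem 1 implies both versions. The complexity is unchanged, so any estimate of it for a particular model can be substituted into (3). We do not revisit those estimates.

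**Proposition 1 (Sharpness).** *For every $N_C\ge2$, Theorem 1 becomes false if $4$ is replaced by a smaller constant, whatever constant replaces $6$.*

See Appendix A.3 for the proof.

## 5 Consistency Analysis for Surrogate Losses

**Definition 2 (Consistency).** Let $\mathcal F$ be a class of scoring functions. A loss $\ell$ is *consistent on $\mathcal F$* if, for every distribution and every sequence $f_t\in\mathcal F$,
$$
R_\ell(f_t)\to\inf_{\mathcal F}R_\ell\quad\Longrightarrow\quad R(f_t)\to\inf_{\mathcal F}R.
$$

**Bounded Scores.** Theorem 3 of [1] asserts consistency on the class of all $[0,1]^{N_C}$-valued scores, under the hypotheses of the next theorem.

**Theorem 2 (Inconsistency for Bounded Scores).** *Let $\ell$ be differentiable, convex and nonincreasing on $[-1,1]$, with $\ell'(0)<0$. For every $N_C\ge2$, there is a finitely supported distribution for which some minimizer of $R_\ell$ over $[0,1]^{N_C}$-valued scores does not minimize $R$ over these scores.*

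A constant sequence then violates Definition 2. The proof is in Appendix B.2. The argument in [1] sets the first variation of the risk to zero, which is not justified where a score equals $0$ or $1$.

**Real-Valued Scores.** Removing the range constraint restores the conclusion. Let $R^*$ and $R_\ell^*$ be the infima over all $\mathbb R^{N_C}$-valued scores.

**Theorem 3 (Uniform Consistency).** *Let $\ell:\mathbb R\to[0,\infty)$ be convex and differentiable, with $\ell'(0)<0$. For each $\varepsilon\in(0,1]$ there is $\kappa>0$, depending only on $\ell$ and $\varepsilon$, such that for every distribution and every $f$,*
$$
R(f)-R^*\ge\varepsilon\quad\Longrightarrow\quad R_\ell(f)-R_\ell^*\ge\kappa/N_C.\tag{4}
$$
*In particular, $\ell$ is consistent on the class of all real-valued scores.*

The proof is in Appendix B.3. It does not assume that the surrogate risk has a minimizer.

**Remark 1.** Theorem 3 covers the six families listed in [1, Cor. 1]: the logistic, exponential, square, $q$-norm hinge ($q>1$), distance-weighted and generalized hinge losses, the last in its differentiable form from [11]. The square loss is not monotone on $\mathbb R$, so it is outside the hypotheses of [11, Thm. 2].

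## 6 Conclusion

The Rademacher complexity of multiclass AUC compares the losses on two independent parts of one sample. This yields the generalization theorem of [1] from Jensen's and McDiarmid's inequalities alone, with the optimal leading constant. The consistency theorem of [1] is false for scores in $[0,1]$, but its conclusion holds for real-valued scores under the hypotheses of Theorem 3.

## References

[1] Z. Yang, Q. Xu, S. Bao, X. Cao and Q. Huang. Learning with multiclass AUC: Theory and algorithms. arXiv:2107.13171, 2021.

[2] D. J. Hand and R. J. Till. A simple generalisation of the area under the ROC curve for multiple class classification problems. *Machine Learning*, 45:171–186, 2001.

[3] S. Agarwal, T. Graepel, R. Herbrich, S. Har-Peled and D. Roth. Generalization bounds for the area under the ROC curve. *JMLR*, 6:393–425, 2005.

[4] N. Usunier, M.-R. Amini and P. Gallinari. A data-dependent generalisation error bound for the AUC. *ICML Workshop on ROC Analysis in Machine Learning*, 2005.

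[5] S. Clémençon, G. Lugosi and N. Vayatis. Ranking and empirical minimization of U-statistics. *Annals of Statistics*, 36:844–874, 2008.

[6] N. Usunier, M.-R. Amini and P. Gallinari. Generalization error bounds for classifiers trained with interdependent data. *NIPS*, 2005.

[7] G. Wu, C. Li and Y. Yin. Towards understanding generalization of Macro-AUC in multi-label learning. arXiv:2305.05248, 2023.

[8] I. Tolstikhin, N. Zhivotovskiy and G. Blanchard. Permutational Rademacher complexity: A new complexity measure for transductive learning. arXiv:1505.02910, 2015.

[9] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[10] K. Uematsu and Y. Lee. On theoretically optimal ranking functions in bipartite ranking. *JASA*, 112:1311–1322, 2017.

[11] W. Gao and Z.-H. Zhou. On the consistency of AUC pairwise optimization. arXiv:1208.0645.

[12] A. Mao, M. Mohri and Y. Zhong. Ranking with abstention. arXiv:2307.02035, 2023.

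[13] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 148–188, 1989.

## Appendix A: Generalization Analysis

### A.1 Symmetrization

**Restatement of Lemma 1.** *If $\ell$ is bounded and every class occurs, then $\mathbb E_x\sup_f[R_\ell(f)-\hat R_{\mathcal S}(f)]\le4\,\mathbb E_x\hat{\mathfrak R}_{\mathcal S}/K$.*

*Proof.* Given the labels, the inputs are independent with $x_a\sim P_{y_a}$, so $\mathbb E_x\hat R_{\mathcal S}(f)=R_\ell(f)$. Put $\bar U_f(I)=\mathbb E_xU_f(I)$. Two distinct indices both lie in $I_-$ with probability $1/4$, and likewise for $I_+$. Since $L_{aa}=0$,
$$
\hat R_{\mathcal S}(f)=4\,\mathbb E_\sigma U_f(I_-),\qquad R_\ell(f)=4\,\mathbb E_\sigma\bar U_f(I_+).
$$
Therefore
$$
\begin{aligned}
\mathbb E_x\sup_f\big[R_\ell(f)-\hat R_{\mathcal S}(f)\big]
&\le4\,\mathbb E_\sigma\mathbb E_x\sup_f\big[\bar U_f(I_+)-U_f(I_-)\big]\\
&\le4\,\mathbb E_\sigma\mathbb E_x\sup_f\big[U_f(I_+)-U_f(I_-)\big].
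\end{aligned}
$$
Both steps are Jensen's inequality $\sup\mathbb E\le\mathbb E\sup$. The first is over $\sigma$. The second, for fixed $\sigma$, is over the inputs indexed by $I_+$, which are independent of those appearing in $U_f(I_-)$. Now apply (2). ∎

### A.2 The General Result

We use McDiarmid's inequality [13]. If $\Phi$ is a function of independent variables, and changing the $a$-th variable changes $\Phi$ by at most $c_a$, then with probability at least $1-\delta$,
$$
\Phi\le\mathbb E\Phi+\sqrt{\tfrac12\log(1/\delta)\textstyle\sum_ac_a^2}.
$$

**Restatement of Theorem 1.** *If $0\le\ell\le B$, then with probability at least $1-\delta$, inequality (3) holds for all $f\in\mathcal H$.*

*Proof.* Condition on the labels. We may assume that every class occurs. By Lemma 1, the variable
$$
\Phi=\sup_f\big[R_\ell(f)-\hat R_{\mathcal S}(f)\big]-4\hat{\mathfrak R}_{\mathcal S}/K
$$
has $\mathbb E_x\Phi\le0$. Changing $x_a$ affects only the terms $L_{ab}$ and $L_{ba}$, so the supremum changes by at most
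$$
d_a=B\sum_b(w_{ab}+w_{ba})=\frac{2B}{N_C\,n_{y_a}}.
$$
Since $\mathbb E_\sigma|\sigma_a+\sigma_b|/2=1/2$ for $a\ne b$, the quantity $\hat{\mathfrak R}_{\mathcal S}/K$ changes by at most $d_a/2$. We may thus take $c_a=3d_a$, which gives
$$
\sum_ac_a^2=\frac{36B^2}{N_C^2}\sum_i\frac1{n_i}=\frac{36B^2\,\xi(\boldsymbol Y)^2}{N_C^2\,N}.
$$
McDiarmid's inequality yields (3) with conditional probability at least $1-\delta$. Averaging over the labels finishes the proof. ∎

### A.3 Sharpness of the Constant

**Restatement of Proposition 1.** *The constant $4$ in (3) cannot be lowered, even if $6$ is increased.*

*Proof.* Let the classes be equally likely, let $P_i$ be uniform on $C_i=[i-1,i)$, and let $\ell=\ell_{01}$. For each finite set $F\subset\mathbb R$, include in $\mathcal H$ the score with $f^{(i)}(x)=\mathbf 1[x\in C_i]$ on $F$ and $f^{(i)}(x)=\mathbf 1[x\notin C_i]$ off $F$.

Every member has $R_\ell(f)=1$, while taking $F=\{x_1,\dots,x_N\}$ gives $\hat R_{\mathcal S}(f)=0$. When every class occurs, $\sum_{a,b}w_{ab}=1$, and (2) gives
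$$
\hat{\mathfrak R}_{\mathcal S}/K\le\mathbb E_\sigma\sum_{a,b\in I_+}w_{ab}=\tfrac14.
$$
Finally, $\xi(\boldsymbol Y)\to N_C$ almost surely, so the confidence term tends to $0$. A leading constant below $4$ therefore fails with probability tending to $1$. ∎

## Appendix B: Consistency Analysis

### B.1 Reduction to Two Distributions

For probability measures $P,Q$ and a scalar score $f$, let $X\sim P$ and $X'\sim Q$ be independent. Put
$$
\Delta=f(X)-f(X'),\qquad J_\ell(f)=\mathbb E\,\ell(\Delta).
$$
The multiclass risk is the average of $N_C$ such risks. The $i$-th has score $f^{(i)}$, with $P=P_i$ and $Q=\frac1{N_C-1}\sum_{j\ne i}P_j$. The components of a score can be chosen separately, so multiclass excess risks are averages of scalar excess risks.

Let $\mu=P+Q$, which has total mass $2$, and let $\eta=dP/d\mu\in[0,1]$. Abbreviate $\eta=\eta(x)$ and $\eta'=\eta(x')$. The density of $(X,X')$ with respect to $\mu\otimes\mu$ is
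$$
\eta(1-\eta')=\min\{\eta(1-\eta'),\,\eta'(1-\eta)\}+(\eta-\eta')_+.
$$
The first term is symmetric and $\ell_{01}(t)+\ell_{01}(-t)=1$, so its contribution to $J_{\ell_{01}}(f)$ does not depend on $f$. The second term contributes $0$ when $f=\eta$. Hence the ranking regret, over either real-valued or $[0,1]$-valued scores, is given by the standard formula (cf. [5])
$$
r(f)=\iint(\eta-\eta')\,\omega\,d\mu\,d\mu,\qquad
\omega(x,x')=\mathbf 1[\eta>\eta']\,\ell_{01}\big(f(x)-f(x')\big).\tag{5}
$$
Note that $\omega(x,x')+\omega(x',x)\le1$ and $r(f)\le\mathbb P(\Delta\le0)\le1$.

Throughout this appendix, $\psi=-\ell'$. Since $\ell$ is convex and differentiable, $\psi$ is continuous and nonincreasing.

### B.2 Bounded Scores

**Restatement of Theorem 2.** *If $\ell$ is differentiable, convex and nonincreasing on $[-1,1]$ with $\ell'(0)<0$, then for some finitely supported distribution, a minimizer of $R_\ell$ over $[0,1]^{N_C}$-valued scores has positive ranking regret.*

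*Proof.* It suffices to find $P,Q$ and a minimizer $f$ of $J_\ell$ over $[0,1]$-valued scores with $r(f)>0$. We then take $P_1=P$ and $P_2=\dots=P_{N_C}=Q$, and choose minimizers for the other components by compactness.

**Step 1: an active constraint.** We have $\psi\ge0$ on $[-1,1]$. Choose an integer $n\ge1$ with $\psi(1/n)>0$, and then $T>1$ with $T\psi(1/n)>n^2\psi(-1)/T$. On $\{0,\dots,n\}$, let $P$ and $Q$ have masses $p_a\propto T^a$ and $q_a\propto T^{-a}$. Thus $p_aq_b=T^{a-b}/Z$ for some $Z>0$.

Let $(f_0,\dots,f_n)$ minimize $J_\ell$ over $[0,1]^{n+1}$. The negative gradient has coordinates
$$
g_j=p_j\,\mathbb E\,\psi\big(f_j-f(X')\big)-q_j\,\mathbb E\,\psi\big(f(X)-f_j\big).\tag{6}
$$
Since $f_n-f_0\le1$, some $k$ has $f_{k+1}-f_k\le1/n$. When (6) is summed over $j>k$, pairs with both indices above $k$ cancel, so
$$
\begin{aligned}
Z\sum_{j>k}g_j&=\sum_{a>k\ge b}T^{a-b}\psi(f_a-f_b)-\sum_{a\le k<b}T^{a-b}\psi(f_a-f_b)\\
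&\ge T\psi(1/n)-n^2\psi(-1)/T>0.
\end{aligned}
$$
Hence some $g_j$ is positive, and minimality forces $f_j=1$.

**Step 2: a forced tie.** Replace the point $j$ by two points with $P$-masses $(1\pm\theta)p_j/2$ and $Q$-masses $q_j/2$. Give both the score $1$. The laws of $f(X)$ and $f(X')$ are unchanged, so (6) is unchanged at every other point. At the two new points it tends to $g_j/2$ as $\theta\to0$, and is therefore positive for small $\theta>0$.

The first-order conditions for a minimum on the cube thus still hold, and by convexity the new score minimizes $J_\ell$. It ties two atoms with different values of $\eta$, so its regret is positive by (5). ∎

### B.3 Real-Valued Scores

The next lemma converts ranking regret into a bounded descent direction.

**Lemma 2 (Descent Direction).** *Let $\varphi:\mathbb R\to\mathbb R$ be bounded and nonincreasing. For every scalar score $f$ there is a function $h$ with $|h|\le1$ such that*
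$$
r(f)\,\mathbb E\varphi(\Delta)\le5\,\mathbb E\big[\varphi(\Delta)\,(h(X)-h(X'))\big].
$$

*Proof.* The function $A(t)=\mathbb E\varphi(t-f(X'))$ is nonincreasing, and $D(t)=\mathbb E\varphi(f(X)-t)$ is nondecreasing. Put
$$
g=\eta A(f)-(1-\eta)D(f),\qquad h=\operatorname{sign}g,\qquad M(t)=\max\{A(t),D(t),0\}.
$$
By Fubini's theorem,
$$
\mathbb E\big[\varphi(\Delta)(h(X)-h(X'))\big]=\int|g|\,d\mu=:\gamma.
$$

Fix $t$. Where $f\ge t$, we have $\eta A(f)\le M(t)$. Where $f<t$, we have $\eta A(f)=g+(1-\eta)D(f)\le|g|+M(t)$. Integrating against $\mu$ gives
$$
\mathbb E\varphi(\Delta)\le\gamma+2M(t)\qquad\text{for every }t.\tag{7}
$$

Now suppose $\omega(x,x')>0$, so that $\eta>\eta'$ and $t:=f(x)\le f(x')$. By monotonicity, $g(x')\le\eta'A(t)-(1-\eta')D(t)$. It follows that
$$
\begin{aligned}
(\eta-\eta')A(t)&\le(1-\eta')g(x)-(1-\eta)g(x'),\\
(\eta-\eta')D(t)&\le\eta'g(x)-\eta g(x').
\end{aligned}
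$$
Thus $(\eta-\eta')M(t)\le|g(x)|+|g(x')|$, and (7) gives
$$
(\eta-\eta')\big(\mathbb E\varphi(\Delta)-\gamma\big)\le2|g(x)|+2|g(x')|.
$$
Multiply by $\omega$ and integrate. Since $\omega(x,x')+\omega(x',x)\le1$ and $\mu$ has mass $2$, we get $r(f)(\mathbb E\varphi(\Delta)-\gamma)\le4\gamma$. The claim follows from $r(f)\le1$. ∎

**Restatement of Theorem 3.** *If $\ell\ge0$ is convex and differentiable with $\ell'(0)<0$, then for each $\varepsilon\in(0,1]$, implication (4) holds for some $\kappa=\kappa(\ell,\varepsilon)>0$.*

*Proof.* By Appendix B.1, it suffices to show that a scalar score $f$ with $r(f)\ge\varepsilon$ and $J_\ell(f)<\infty$ admits a score $\tilde f$ with $J_\ell(f)-J_\ell(\tilde f)\ge\kappa$. Set
$$
c=\psi(0)>0,\qquad\tau=c\varepsilon^2/40,\qquad V=(\ell(0)+1)/\tau.
$$
Let $\varphi$ be $\psi$ truncated at the levels $\pm\max_{|t|\le V}|\psi(t)|$. It is bounded, continuous and nonincreasing. It has the same sign as $\psi$ and agrees with $\psi$ on $[-V,V]$.

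For $u\in\mathbb R$, $|v|\le V$ and $s\in(0,1]$, write $z=(u+sv)/(1+s)$. Fix $s$, depending only on $\ell$ and $\varepsilon$, so small that
$$
|\varphi(z)-\varphi(u)|\le\tau\qquad\text{for all such }u,v.\tag{8}
$$
This is possible because $\varphi$ has finite limits at $\pm\infty$. For $|u|$ beyond some $u_0$, both values are close to the same limit, whatever $s$ is. For $|u|\le u_0$, we have $|z-u|\le s(u_0+V)$, and uniform continuity applies.

Convexity and the identity $z-u=s(v-z)$ give
$$
\ell(u)-\ell(z)\ge s\,\psi(z)(v-z)\ge s\,\varphi(z)(v-z).\tag{9}
$$
The last step holds because $\psi(z)>\varphi(z)$ forces $z<-V$, and $\psi(z)<\varphi(z)$ forces $z>V$. We apply (9) with $u=\Delta$.

**Case 1: $\mathbb E\varphi(\Delta)\ge c\varepsilon/2$.** Take $h$ from Lemma 2 and put
$$
\tilde f=\frac{f+sVh/2}{1+s},\qquad v=\frac V2\big(h(X)-h(X')\big),
$$
so that $z=\tilde f(X)-\tilde f(X')$. Lemma 2 gives $\mathbb E[\varphi(\Delta)v]\ge Vc\varepsilon^2/20=2\tau V$. By (8),
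$$
\mathbb E[\varphi(z)v]\ge\tau V=\ell(0)+1.
$$
Convexity also gives $\psi(z)z\le\ell(0)-\ell(z)\le\ell(0)$. Since $\varphi(z)$ lies between $0$ and $\psi(z)$, we get $\varphi(z)z\le\ell(0)$. Taking expectations in (9) yields $J_\ell(f)-J_\ell(\tilde f)\ge s$.

**Case 2: $\mathbb E\varphi(\Delta)<c\varepsilon/2$.** We have $\mathbb P(\Delta\le0)\ge\varepsilon$ and $\varphi\ge c$ on $(-\infty,0]$, so $\varphi$ must take a negative value. Hence $\psi$ has a smallest zero $t_0>0$, and
$$
\varphi(z)(t_0-z)\ge c\,t_0\,\mathbf 1[z\le0]\qquad\text{for all }z.
$$
Take $\tilde f=f/(1+s)$ and $v=0$. Then $z$ has the sign of $\Delta$, and (8) gives
$$
-\varphi(z)z\ge t_0\big(c\,\mathbf 1[\Delta\le0]-\varphi(\Delta)-\tau\big).
$$
Taking expectations in (9) yields $J_\ell(f)-J_\ell(\tilde f)\ge s\,t_0(c\varepsilon/2-\tau)\ge s\,t_0\tau$.

We may therefore take $\kappa=s\min\{1,t_0\tau\}$, or $\kappa=s$ if $\psi$ has no zero. ∎
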